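# Tight Regret–Adaptivity Tradeoffs for Monotone Stochastic Optimization with Offline Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

An online-to-offline reduction learns a stochastic optimization problem with $n$ unknown distributions by calling an oracle that solves the problem for known distributions. Over $T$ rounds of semi-bandit feedback, Hu and Ghuge (2026) obtain regret $\widetilde O(\sqrt{nT})$ when the oracle is strongly monotone. They obtain $\widetilde O(n^{3/4}\sqrt T)$ when only the optimal value is monotone and the returned policies have bounded variation in each coordinate. They also show that the exponent $3/4$ is sharp for their algorithm, using horizons $T=\Theta(n^{3/2})$. We ask: *How far can any reduction improve this exponent, and at what cost?*

The answer depends on the *depth* $q$ of the reduction, the number of stages in which it reacts to the oracle's answers. For every fixed approximation factor $\alpha<1$ and all $q\le n$, the optimal $\alpha$-regret is $\widetilde\Theta(\min\{T,\ n^{3/4}q^{-1/4}\sqrt T\})$. The lower bound allows full feedback and exponentially many oracle calls. Thus the rate $\sqrt{nT}$ is attainable without strong monotonicity, but it requires depth nearly linear in $n$.

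Exact oracles behave differently. For them, the algorithm of Hu and Ghuge has worst-case regret $\widetilde\Theta(\min\{T,\ \sqrt{nT}+n^{3/2}\})$, and no reduction of depth one does better. Under full feedback, we determine the optimal regret jointly in $n$, $T$, $q$, $1-\alpha$ and the variation bound, up to logarithmic factors.

**Keywords.** Online Learning, Semi-Bandit Feedback, Black-Box Reductions, Oracle Complexity, Bounded Variation

## 1 Introduction

Algorithms for problems such as Pandora's box and stochastic knapsack usually take the input distributions as given. Agarwal et al. (2026) showed how to use such an algorithm as a black box when the distributions must be learned. In each round, one gives it an optimistic estimate of the distributions and executes the policy it returns. If the optimal value is monotone under stochastic dominance, and mild regularity conditions hold, the regret is $\widetilde O(n\sqrt T)$.

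Hu and Ghuge (2026) improved the dependence on $n$ in two ways. It is $\sqrt n$ if a returned policy never gets worse when the distributions improve. It is $n^{3/4}$ if the returned policies merely have bounded variation in each coordinate. They asked whether another algorithm achieves $\sqrt n$ in the second setting. Their lower bound concerns one algorithm, at a horizon where that algorithm still has linear regret. It leaves open whether the obstruction affects other reductions, and whether it persists at longer horizons.

We answer both questions. With an approximation oracle, the obstruction affects every reduction that computes the oracle's input from the samples alone, and it persists at long horizons. To escape it, a reduction must read the returned policies and correct its input, and $q$ stages of correction gain a factor of $q^{1/4}$ and no more. With an exact oracle, the obstruction is only an additive cost, and the algorithm of Hu and Ghuge is already optimal up to logarithms once $T\ge n^2$.

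**Organization.** We first give the model, the results, the tools and related work. Section 2 proves the lower bound. Section 3 gives a tight analysis of the algorithm of Hu and Ghuge. Section 4 gives matching reductions of larger depth, with one proof deferred to Appendix A.

### 1.1 Problem Setup

**Stochastic optimization.** There are $n$ items with independent values $X_i\sim D_i$ in $[0,1]$, and $\mathbf D=\prod_iD_i$. A *policy* $\sigma$ is a deterministic decision tree that probes each item at most once. Its reward $r_\sigma(x)\in[0,1]$ depends only on the probed values. A *problem* is a set $\mathcal C$ of policies.

For a function $f$ and a product distribution $\mathbf P$, write $f(\mathbf P)=\mathbb E_{\mathbf P}f$. Let $R(\sigma\mid\mathbf P)=r_\sigma(\mathbf P)$ and $\mathrm{OPT}(\mathbf P)=\max_{\sigma\in\mathcal C}R(\sigma\mid\mathbf P)$. Let $\pi_i^{\mathbf P}(\sigma)$ be the probability that $\sigma$ probes item $i$ under $\mathbf P$.

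Write $P\preceq Q$ if the CDFs satisfy $F_P\ge F_Q$, and compare products coordinatewise. The problem is *monotone* if $\mathbf P\preceq\mathbf Q$ implies $\mathrm{OPT}(\mathbf P)\le\mathrm{OPT}(\mathbf Q)$. The opposite direction reduces to this one by reflecting $[0,1]$.

For $\alpha\in(0,1]$, an *$\alpha$-approximation oracle* maps every product distribution $\mathbf P$ to a possibly random policy $\mathcal O(\mathbf P)\in\mathcal C$ with $\mathbb E\,R(\mathcal O(\mathbf P)\mid\mathbf P)\ge\alpha\,\mathrm{OPT}(\mathbf P)$. It is *exact* if $\alpha=1$. It is *compatible* if, whenever $\mathbf P\preceq\mathbf Q$, the policy $\mathcal O(\mathbf P)$ earns at least as much under $\mathbf Q$ as under $\mathbf P$. A problem is *strongly monotone* if it has a compatible exact oracle.

The *separate variation* of a function on $[0,1]^n$ is the supremum of the pointwise total variations of its one-coordinate sections. Fix $V\ge1$. An *admissible instance* consists of a monotone problem, an $\alpha$-approximation oracle whose policies have rewards of separate variation at most $V$, and a product distribution $\mathbf D$. Compatibility is not assumed.

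**The online setting.** In each of $T\ge\max\{n,2\}$ rounds, the learner executes a policy $\sigma^t$ on a fresh draw from $\mathbf D$. It sees the probed values under *semi-bandit feedback*, and all values under *full feedback*. Its $\alpha$-regret is
$$\alpha\text{-}R(T)=\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}(\mathbf D)-R(\sigma^t\mid\mathbf D)\big).$$

**Definition (Reductions and depth).** A *reduction* knows $n,T,\alpha,V$ and accesses the problem only by calling the oracle on product distributions. Each answer reveals the entire decision tree and reward function of the returned policy. In each round the reduction executes a policy returned so far, chosen by any rule.

The reduction has *depth $q$* if its calls carry labels in $[q]$ with the following property. For all $\ell$ and $t$, the list of calls with label $\ell$ made up to round $t$ is a function of the internal randomness, the observations before round $t$, and the answers to the calls with smaller labels made up to round $t$.

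All rules are measurable. They are defined, with the same bound on the number of calls, whatever answers are received. A reduction that makes $q$ calls in total has depth $q$. The algorithm of Hu and Ghuge makes $T$ calls but has depth one, as does every reduction that computes its oracle inputs from the samples alone.

### 1.2 Results and Techniques

Define
$$\Gamma_q=\frac{Vn^{3/2}}{\sqrt q},\qquad \mathcal R_q=\min\Big\{T,\ \sqrt{nT}+\sqrt{(1-\alpha)\,\Gamma_qT}+\Gamma_q\Big\}.$$
Optimality below refers to worst-case expected $\alpha$-regret over admissible instances, among reductions making at most $e^{n/32}$ calls. Tildes hide powers of $\log(nTV)$.

**Theorem 1.1 (Informal).** *Fix $\alpha\in(0,1)$. For $1\le q\le n$, the optimal $\alpha$-regret at depth $q$ is*
$$\widetilde\Theta\big(\min\{T,\ n^{3/4}q^{-1/4}\sqrt{VT}\}\big),$$
*under both semi-bandit and full feedback.*

For fixed $V$, the two rates of Hu and Ghuge are the endpoints $q=1$ and $q=n$ of this curve. The upper bound also holds for $\alpha=1$, so the case $q=n$ answers their question affirmatively.

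**Theorem 1.2 (Informal).** *Uniformly over $\alpha\in[1/2,1]$, the semi-bandit algorithm of Hu and Ghuge has worst-case $\alpha$-regret $\widetilde\Theta(\mathcal R_1)$, and this is optimal at depth one.*

In $\mathcal R_1$, the term $n^{3/4}\sqrt T$ carries the factor $\sqrt{1-\alpha}$. It is therefore a cost of approximation, and it vanishes for exact oracles.

**Theorem 1.3 (Informal).** *Uniformly over $\alpha\in[1/2,1]$ and $q\le cn/\log(2nV)$, the optimal $\alpha$-regret at depth $q$ under full feedback is $\widetilde\Theta(\mathcal R_q)$. It is attained with $O(q\log T)$ calls in total.*

The table lists the rates for fixed $V$, omitting logarithms and the cap $T$. In the last three rows the previous upper bound was $n^{3/4}\sqrt T$.

| Oracle | Depth | Optimal regret | Feedback in the upper bound |
|---|---|---|---|
| Compatible (Hu and Ghuge) | $1$ | $\sqrt{nT}$ | semi-bandit |
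| Arbitrary, fixed $\alpha<1$ | $q$ | $n^{3/4}q^{-1/4}\sqrt T$ | semi-bandit |
| Arbitrary, exact | $1$ | $\sqrt{nT}+n^{3/2}$ | semi-bandit |
| Arbitrary, exact | $q$ | $\sqrt{nT}+n^{3/2}/\sqrt q$ | full |

The difficulty in the lower bound is that a policy which exploits an estimation error also reveals that error. We divide $[0,1]$ into $q$ blocks and let the oracle exploit only the first block on which its input is inaccurate. The number of items in a block fluctuates by about $\sqrt{n/q}$. A policy of variation $V$ can therefore afford to distinguish $V\sqrt{n/q}$ cells per block, which gives $k=V\sqrt{nq}$ cells in all. After $T$ samples, each cell probability has relative uncertainty $\sqrt{k/T}$. Together these errors shift a suitable count by $\sqrt{\Gamma_q/T}$ standard deviations. For exact oracles, we hide the resulting penalty under a strictly proper scoring rule, so that the penalized policy is exactly optimal.

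The main tool for Theorem 1.2 is a localized stability bound (Lemma 3.2). If an estimation error raises the value of a policy, then a magnified copy of the error raises it further. After a small downward shift, the magnified distribution is dominated by $\mathbf D$, so monotonicity caps the gain by the suboptimality of the policy. This argument requires the value to be nearly linear in the error. We prove that scale by scale, bounding one factor of each second-order term by variation and the other by a likelihood ratio. The scale cancels in the product.

### 1.3 Preliminaries

Throughout, $c,C>0$ are absolute constants that may change between occurrences, and $\lambda=\log(8nT)\ge2$. Let $d_{\rm KS}(P,Q)=\sup_x|F_P(x)-F_Q(x)|$. Call $P,Q$ *$\rho$-close* if, for every interval $I$,
$$|P(I)-Q(I)|\le\sqrt{\rho\min\{P(I),Q(I)\}}+\rho.$$

Let $N_i^t$ be the number of observations of item $i$ before round $t$. Let $E_{i,0}$ be the point mass at $1$. For $m\ge1$, let $E_{i,m}$ be the distribution on $[0,1]$ whose CDF on $[0,1)$ is
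$$\max\Big\{0,\ \widehat F-\sqrt{2\gamma_m\widehat F(1-\widehat F)}-\gamma_m\Big\},\qquad\gamma_m=\frac{4\log(2nT^2(T+1))}{m},$$
where $\widehat F$ is the empirical CDF of the first $m$ observations of item $i$. The *algorithm of Hu and Ghuge* executes $\mathcal O(\prod_iE_{i,N_i^t})$ in round $t$.

Put $\rho_0=1$. For $m\ge1$, let $\rho_m$ be the smallest integer power of two that is at least $\min\{1,C_0\lambda/m\}$, where $C_0$ is a large absolute constant.

**Lemma 1.4 (Hu and Ghuge, 2026, Lemmas A.1 and A.12, Proposition A.13).**

1. *With probability at least $1-1/T$, for all $i$ and $0\le m\le T$, we have $D_i\preceq E_{i,m}$, and these two distributions are $\rho_m$-close.*
2. *If $g$ has total variation at most $V$, then $|\int g\,d(P-Q)|\le V d_{\rm KS}(P,Q)$.*
3. *If $r_\sigma$ has separate variation at most $V$, then $|R(\sigma\mid\mathbf P)-R(\sigma\mid\mathbf Q)|\le V\sum_i\pi_i^{\mathbf P}(\sigma)\,d_{\rm KS}(P_i,Q_i)$.*

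Their form of part 1 has $D_i(I)$ in place of the minimum. Ours follows by enlarging $C_0$, since $y\le\sqrt{\rho(p+y)}+\rho$ implies $y\le2\sqrt{\rho p}+3\rho$.

We use two further standard results. If $p\ge2$ and $\mathbb E[Y\mid X]=0$, then (Rio, 2009)
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.\tag{1}$$
Next, run projected gradient descent with step $\eta$ from $x_1=0$, on a closed convex set containing $0$ in a Euclidean space. For any linear losses $L_\ell$ and any $x^*$ in the set (Zinkevich, 2003),
$$\sum_\ell L_\ell(x_\ell-x^*)\le\frac{\|x^*\|^2}{2\eta}+\frac\eta2\sum_\ell\|L_\ell\|_*^2.\tag{2}$$

**Quantile coordinates.** Let $A$ be piecewise linear on $[0,1]$, with $A(0)=A(1)=0$ and $A'\ge-1$. Define $P^A$ to have CDF $F_P+A\circ F_P$. It is the law of $F_P^{-1}(U)$ when $U$ has density $1+A'$. If $A\le B$, then $P^B\preceq P^A$.

For powers of two $e^{-\lambda}\le\rho\le w\le1$, consider the cells $[0,w],(w,2w],\dots$. Let $\mathcal B(\rho,w)$ be the convex set of continuous functions $A$ that vanish at $0$ and $1$, are linear on each cell, and satisfy $|A(u)-A(v)|\le2\sqrt{\rho|u-v|}$ at all grid points $u,v$.

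For a power of two $w'\ge w$, let $A^{(w')}$ be the linear interpolant of $A$ on the grid of mesh $w'$, with $A^{(w')}=0$ if $w'\ge1$. The definition gives
$$\|(A^{(w')})'\|_\infty\le2\sqrt{\rho/w'},\qquad\|A^{(w')}-A^{(2w')}\|_\infty\le2\sqrt{\rho w'}.\tag{3}$$
The *envelope* $S\in\mathcal B(\rho,w)$ interpolates $2\sqrt{\rho\min\{u,1-u\}}$. Its squared slope on the $j$th cell from the nearer endpoint is at most $4\rho/(jw)$. Hence
$$|A|\le S\ \text{ for all }A\in\mathcal B(\rho,w),\qquad\int_0^1(S')^2\le C\rho\lambda.\tag{4}$$

**Lemma 1.5.** *Let $P,Q$ be $\rho$-close. Put $X^\circ=F_P(X-)+\Theta P(\{X\})$, where $X\sim Q$ and $\Theta\sim\mathrm{Unif}[0,1]$ are independent. Define $A$ by requiring that $A(0)=0$ and that $1+A'$ is the histogram density of $X^\circ$ on the cells of mesh $w$. Then $A\in\mathcal B(\rho,w)$ and $d_{\rm KS}(Q,P^A)\le4\sqrt{\rho w}$.*

*Proof.* If $X$ had law $P$, then $X^\circ$ would be uniform (see Rüschendorf, 2009). For fixed $\Theta$, the map $X\mapsto X^\circ$ is nondecreasing, so preimages of intervals are intervals. Averaging over $\Theta$ with Jensen's inequality gives
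$$\big|\mathbb P(X^\circ\in I)-|I|\big|\le\sqrt{\rho|I|}+\rho$$
for every interval $I$. Since $\rho\le w$, this shows $A\in\mathcal B(\rho,w)$.

Fix $x$, put $u=F_P(x)$, and let $u_0$ be the left endpoint of the cell containing $u$. Then $\mathbb P(X^\circ<u)\le F_Q(x)\le\mathbb P(X^\circ\le u)$. Applying the displayed bound inside that cell shows that both probabilities are within $2\sqrt{\rho w}$ of $u+A(u_0)$. Finally, $|A(u)-A(u_0)|\le2\sqrt{\rho w}$. ∎

### 1.4 Further Related Work

The closest work is Hu and Ghuge (2026). From it we take the variation condition, the idea of aggregating errors over about $\sqrt n$ cells per item, the use of a ramp function, and the telescoping of continuation values and their squares. The optimistic estimates $E_{i,m}$ come from Guo et al. (2021).

Zhuo and Nagarajan (2026) independently obtain the strongly monotone bound, and also $\widetilde O(\sqrt{nkT})$ for monotone problems with supports of size $k$. Harada et al. (2026) prove tight bounds without monotonicity, in terms of the level-set complexity of a dynamic program. Their general algorithm modifies that program, so it is not a black-box reduction. Neither paper studies the adaptivity of oracle calls.

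Tradeoffs between regret and oracle calls are known in adversarial online learning (Hazan and Koren, 2016; Attias et al., 2026). An oracle that reveals one hidden block per stage goes back to Nemirovski (1994). Correcting a model against the tests that expose it is the principle behind Hardt and Rothblum (2010), and Vemula et al. (2023) apply no-regret model updates in reinforcement learning. Moving a dimension factor into a lower-order term, as in Theorem 1.2, has a well-known counterpart for tabular MDPs (Azar et al., 2017).

## 2 A Lower Bound for Reductions of Bounded Depth

**Theorem 2.1.** *There are absolute constants $c,n_0>0$ such that the following holds. Let $n\ge n_0$ and $1\le q\le n$. Consider any reduction of depth $q$ that makes at most $e^{n/32}$ calls, even with full feedback.*

*(a) For $\alpha\in(0,1)$, some admissible instance has*
$$\mathbb E[\alpha\text{-}R(T)]\ge c\,\alpha\min\big\{(1-\alpha)T,\ \sqrt{(1-\alpha)\Gamma_qT}\big\}.$$

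*(b) For $\alpha\in(0,1]$ and $q\le cn/\log(2nV)$, some admissible instance has*
$$\mathbb E[\alpha\text{-}R(T)]\ge c\,\alpha\,\mathcal R_q\big/\sqrt{\log(2nV)}.$$

Every policy in this section probes all items in the order $1,\dots,n$, so we identify a policy with its reward function. The problems we construct are even strongly monotone. What the reduction lacks is access to a compatible oracle.

### 2.1 Revealing One Block at a Time

Fix an integer $h\ge1$ and a bias $\delta\in(0,1/2]$. Split $[0,1]$ into $k=2hq$ cells $I_1=[0,1/k]$ and $I_a=((a-1)/k,a/k]$ for $2\le a\le k$. Group them into $q$ blocks of $2h$ consecutive cells.

For $z\in\{\pm1\}^{n\times hq}$, let $D_i^z$ have density $1+\delta z_{ij}$ on $I_{2j-1}$ and $1-\delta z_{ij}$ on $I_{2j}$. Write $z^{(\ell)}$ for the signs belonging to block $\ell$, and put $\Delta=n\delta/(8q)$. A product distribution $\mathbf Q$ *misses* block $\ell$ if
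$$\sum_{i=1}^n\ \sum_{a\text{ in block }\ell}|Q_i(I_a)-D_i^z(I_a)|\ge2\Delta.$$

A family of deterministic oracles $(\mathcal O_z)$ is *sequential* if, whenever $\ell$ is the first block missed by $\mathbf Q$, the answer $\mathcal O_z(\mathbf Q)$ depends only on $(\mathbf Q,\ell,z^{(\ell)})$.

**Lemma 2.2.** *Let $(\mathcal O_z)$ be sequential, and let $T_0\le T$ satisfy $T_0\delta^2\le hq/16$. Draw $z$ uniformly, and run a reduction as in Theorem 2.1 on $(\mathcal O_z,\mathbf D^z)$. With probability at least $1/2$, every call in the first $T_0$ rounds misses some block.*

*Proof.* Consider an auxiliary run of these rounds. A call with label $\ell$ receives its true answer if it misses one of the blocks $1,\dots,\ell$. Otherwise it receives the zero function. By induction on $\ell$, the calls with label $\ell$ in this run are a function of the internal randomness, the outcomes, and $z^{(1)},\dots,z^{(\ell-1)}$.

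Let $\mathcal E_\ell$ be the event that one of these calls does not miss block $\ell$. If no $\mathcal E_\ell$ occurs, a second induction shows that the auxiliary and real runs coincide. It therefore suffices to bound $\mathbb P(\mathcal E_\ell)$.

A call $\mathbf Q$ guesses $z_{ij}$ by the sign of $Q_i(I_{2j-1})-Q_i(I_{2j})$, with ties resolved to $+1$. Each wrong guess contributes at least $2\delta/k$ to the sum above. So $\mathbf Q$ misses block $\ell$ if at least $nh/4$ of its $nh$ guesses in that block are wrong.

Let $\mathbb P_0$ be the law in which $z$ is still uniform, but the outcomes are drawn with the density on block $\ell$ replaced by $1$. Under $\mathbb P_0$, the calls with label $\ell$ are independent of $z^{(\ell)}$. Hoeffding's inequality and a union bound give $\mathbb P_0(\mathcal E_\ell)\le e^{n/32-nh/8}$. Moreover,
$$\mathbb E_0\Big[\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\Big]=(1+\delta^2/q)^{nT_0}\le e^{nh/16}.$$
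By Cauchy–Schwarz, $\mathbb P(\mathcal E_\ell)\le e^{-n/64}$. Finally, $qe^{-n/64}\le1/2$ for large $n$. ∎

Both of our oracles use the following statistic. Suppose that $\ell$ is the first block missed by $\mathbf Q$. For $\varsigma\in\{\pm1\}$, let $J_i$ be the union of the cells of this block on which $\varsigma(Q_i(I_a)-D_i^z(I_a))>0$. Choose $\varsigma$, preferring $+1$, so that $\varsigma\sum_i(Q_i(J_i)-D_i^z(J_i))\ge\Delta$. Define
$$Y(x)=\varsigma\sum_{i=1}^n\big(\mathbf 1\{x_i\in J_i\}-D_i^z(J_i)\big).$$
This function depends only on $(\mathbf Q,\ell,z^{(\ell)})$ and has separate variation at most $2h$. Since $D_i^z(J_i)\le1/q$, for every product distribution $\mathbf P$ we have
$$Y(\mathbf D^z)=0,\qquad Y(\mathbf Q)\ge\Delta,\qquad\operatorname{Var}_{\mathbf P}Y\le\sum_iP_i(J_i)\le\frac nq+|Y(\mathbf P)|.\tag{5}$$

For $W>0$, let $\varphi$ be the ramp that equals $0$ below $-W$, equals $1$ above $W$, and is linear in between. Applying any translate of $\varphi$ to $Y$ gives a function of separate variation at most $h/W$.

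### 2.2 Approximation Oracles

*Proof of Theorem 2.1(a).* Set
$$\beta=\alpha(1-\alpha),\quad W=8\sqrt{n/q},\quad h=\lfloor VW/\beta\rfloor,\quad\delta=\min\Big\{\sqrt{\tfrac{hq}{16T}},\ \tfrac12\sqrt{\tfrac qn}\Big\}.$$
If $\mathbf Q$ misses some block, put $f=\varphi(Y)$ and let $\mathcal O_z(\mathbf Q)$ be $\alpha+\beta(f-f(\mathbf Q))$. Otherwise let it be the constant $\alpha$. These rewards lie in $[0,1]$, have separate variation at most $\beta h/W\le V$, and have mean $\alpha$ under $\mathbf Q$.

Let $\mathcal C$ consist of all these rewards and the constant $1$. Then $\mathrm{OPT}\equiv1$, every instance is admissible, and the family is sequential.

We claim that $f(\mathbf Q)-f(\mathbf D^z)\ge\Delta/(4W)$. Let $\mathbf P^\theta$ have marginals $(1-\theta)D_i^z+\theta Q_i$. Moving $x_i$ into $J_i$ changes $f$ weakly in the direction $\varsigma$, and by exactly $1/(2W)$ if $|Y|\le W-1$ before or after the move. Hence
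$$\frac d{d\theta}f(\mathbf P^\theta)\ge\frac{Y(\mathbf Q)}{2W}\,\mathbf P^\theta(|Y|\le W-1)\ge0.$$
For $\theta\le\Delta/Y(\mathbf Q)$, the mean of $Y$ lies in $[0,\Delta]\subseteq[0,W/4]$. By (5) and $W\ge8$, its variance is at most $W^2/8$. Chebyshev's inequality at deviation $W/2$ shows that the displayed probability is at least $1/2$. Integrating over these $\theta$ proves the claim.

Every returned policy therefore has nonnegative $\alpha$-regret. On the event of Lemma 2.2 with $T_0=T$, every available policy has $\alpha$-regret per round at least
$$\frac{\beta\Delta}{4W}=\frac{\beta\delta\sqrt{n/q}}{256}\ge\frac\beta{512}\min\Big\{1,\sqrt{\frac{\Gamma_q}{\beta T}}\Big\},$$
where we used $hn\ge4\Gamma_q/\beta$. So some fixed $z$ gives expected $\alpha$-regret at least $2^{-10}\min\{\beta T,\sqrt{\beta\Gamma_qT}\}$. ∎

### 2.3 Exact Oracles

An exact oracle has no slack to spend. We use a penalty that is almost never triggered near $\mathbf Q$, remove its linear part, and absorb the remainder in the curvature of a scoring rule.

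**Proposition 2.3.** *Let $\alpha=1$, $\Lambda=\log(4n^5V^2)$ and $q\le2^{-16}n/\Lambda$. Every reduction as in Theorem 2.1 has expected regret at least $c\min\{T,\Gamma_q/\sqrt\Lambda\}$ on some admissible instance.*

*Proof.* Set $W=2\sqrt{\Lambda n/q}$, $h=\lceil VW\rceil$, $\delta=64qW/n$ and $\epsilon=e^{-\Lambda}$. Then
$$\delta\le\tfrac12,\qquad\Delta=8W,\qquad W\ge512\Lambda,\qquad k\le Vn.$$

*The penalty.* Suppose $\mathbf Q$ misses some block, and put $f=1-\varphi(Y-2W)$. Thus $f=1$ when $Y\le W$, and $f=0$ when $Y\ge3W$. By (5) and Chebyshev's inequality, $f(\mathbf D^z)\ge3/4$. If a product distribution $\mathbf P$ has $y:=Y(\mathbf P)\ge7W$, then Bernstein's inequality at deviation $y/2$ gives
$$f(\mathbf P)\le\exp\Big(-\frac{y^2/4}{2(n/q+y)+y/3}\Big)\le\exp\Big(-\min\Big\{\frac{y^2q}{16n},\frac y{20}\Big\}\Big)\le\epsilon.\tag{6}$$

Let $\nu(\mathbf P)=\sum_{i,a}|P_i(I_a)-Q_i(I_a)|$. Start from any $\mathbf P$ with $\nu(\mathbf P)\le1$, and replace at most two marginals by point masses. The mean of $Y$ remains at least $8W-3$, so (6) applies.

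Define
$$\bar f(x)=\sum_if(x_i,\mathbf Q_{-i})-(n-1)f(\mathbf Q),\qquad\tilde f=f-\bar f,$$
where $f(x_i,\mathbf Q_{-i})$ averages over the other coordinates. Then $|\bar f|\le n\epsilon\le1/4$, $\tilde f(\mathbf Q)=0$ and $\tilde f(\mathbf D^z)\ge1/2$. We claim that every product distribution $\mathbf P$ satisfies
$$\tilde f(\mathbf P)\ge-n\epsilon\,\nu(\mathbf P)^2.\tag{7}$$

If $\nu(\mathbf P)\ge1$, this follows from $f\ge0$. Otherwise, $\tilde f(\mathbf P)$ is the first-order Taylor remainder at $\theta=1$ of
$$\theta\mapsto f\Big(\prod_i\big(Q_i+\theta(P_i-Q_i)\big)\Big).$$
The second derivative is a sum over $i\ne j$ and cells $a,a'$. Each term is $(P_i-Q_i)(I_a)\,(P_j-Q_j)(I_{a'})$ times a mean of $f$ with two coordinates fixed. By (6), the sum has absolute value at most $\epsilon\nu(\mathbf P)^2$. This proves (7).

*The scoring rule.* For $a\in[k]$, write $\bar P_{ia}=P_i((a/k,1])$. Define
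$$\Phi(\mathbf P)=\frac1{nk}\sum_{i,a}\bar P_{ia}^2,\qquad\Psi_{\mathbf Q}(x)=\frac1{nk}\sum_{i,a}\big(2\bar Q_{ia}\mathbf 1\{x_i>a/k\}-\bar Q_{ia}^2\big).$$
The function $\Psi_{\mathbf Q}$ is a form of the ranked probability score (Epstein, 1969). It is nondecreasing, takes values in $[-1,1]$, and has separate variation at most $2/n$. Since $\nu(\mathbf P)\le2\sum_{i,a}|\bar P_{ia}-\bar Q_{ia}|$, Cauchy–Schwarz gives
$$\Phi(\mathbf P)-\Psi_{\mathbf Q}(\mathbf P)=\frac1{nk}\sum_{i,a}(\bar P_{ia}-\bar Q_{ia})^2\ge\frac{\nu(\mathbf P)^2}{4n^2k^2}\ge n\epsilon\,\nu(\mathbf P)^2.\tag{8}$$

*The instance.* Let $\mathcal O_z(\mathbf Q)$ be $\frac12+\frac16(\Psi_{\mathbf Q}-\tilde f)$ if $\mathbf Q$ misses some block, and $\frac12+\frac16\Psi_{\mathbf Q}$ otherwise. Let $\mathcal C$ consist of all these answers together with $\frac12+\frac16\Psi_{\mathbf Q}$ for every $\mathbf Q$. All rewards lie in $[0,1]$ and have separate variation at most $(2+2h/W)/6\le V$.

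By (7) and (8), no policy earns more than $\frac12+\frac16\Phi(\mathbf P)$ under $\mathbf P$, and $\mathcal O_z(\mathbf P)$ earns exactly this amount. Hence the oracles are exact, and $\mathrm{OPT}=\frac12+\frac16\Phi$ is monotone. The family is sequential.

If $\mathbf Q$ misses some block, its answer has regret at least $\tilde f(\mathbf D^z)/6\ge1/12$. Apply Lemma 2.2 with $T_0=\min\{T,\lfloor hq/(16\delta^2)\rfloor\}$. Some $z$ gives expected regret at least $T_0/24$. To finish, note that $hq/(16\delta^2)\ge2^{-17}\Gamma_q/\sqrt\Lambda\ge1$. ∎

### 2.4 Completing the Lower Bound

*Proof of Theorem 2.1(b).* We first recall the standard $\sqrt{nT}$ bound. Form $\lfloor n/2\rfloor$ pairs of items. A policy chooses one item from each pair in advance and earns the largest chosen value. These rewards are nondecreasing, so the problem is monotone and has separate variation at most $1$.

Give the items of pair $j$ Bernoulli distributions with means $(1\pm\delta z_j)/(2n)$, where $\delta=\frac18\sqrt{n/T}$ and the signs $z_j$ are uniform. Flipping one sign changes the law of all outcomes by KL divergence at most $16T\delta^2/n=1/4$. By Pinsker's inequality, each choice is wrong with probability at least $1/4$. Each wrong choice costs at least $\delta/(2n)$. The expected regret is therefore at least $c\sqrt{nT}$.

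An instance with an exact oracle can be converted to any $\alpha$. Add the policy $\alpha r$ for each $r\in\mathcal C$, and let the oracle return the scaled copy. The optimal value is unchanged, and the $\alpha$-regret is $\alpha$ times the original regret. We thus have the lower bounds $c\alpha\sqrt{nT}$ and $c\alpha\min\{T,\Gamma_q/\sqrt\Lambda\}$.

It remains to account for the term $\sqrt{(1-\alpha)\Gamma_qT}$. If $(1-\alpha)T\ge\Gamma_q$, part (a) supplies it. Otherwise it is at most $\Gamma_q$. Choosing the worst of the three instances proves the theorem. ∎

## 3 A Tight Analysis of the Optimistic Algorithm

We now show that the algorithm of Hu and Ghuge, unchanged, meets Theorem 2.1 at depth one.

**Theorem 3.1.** *On every admissible instance, under semi-bandit feedback, the algorithm of Hu and Ghuge satisfies*
$$\mathbb E[\alpha\text{-}R(T)]\le C\Big(\lambda^{3/2}\sqrt{nT}+\lambda^{7/4}\sqrt{(1-\alpha)\Gamma_1T}+\lambda^{7/2}\Gamma_1\Big).$$

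The proof rests on a stability bound that improves as the policy approaches optimality. Write $\operatorname{gap}(\sigma)=\mathrm{OPT}(\mathbf D)-R(\sigma\mid\mathbf D)$.

**Lemma 3.2 (Localized stability).** *Consider a monotone problem and a policy $\sigma\in\mathcal C$ whose reward has separate variation at most $V$. Suppose $D_i$ and $E_i$ are $\rho_i$-close, where each $\rho_i\in[e^{-\lambda},1]$ is a power of two. Put $a=\sum_i(\pi_i^{\mathbf D}(\sigma)+e^{-\lambda})\rho_i$. Then, for every $s\ge1$,*
$$R(\sigma\mid\mathbf E)-R(\sigma\mid\mathbf D)\le\frac{\operatorname{gap}(\sigma)}s+C\sqrt{\lambda a}+CsV\sqrt n\,\lambda^{3/2}a.$$

We derive the theorem before proving the lemma.

*Proof of Theorem 3.1.* Let $\mathbb E_t$ condition on the history before the oracle call of round $t$, and let $\mathbf E^t$ be the input of that call. Put
$$e_t=\alpha\,\mathrm{OPT}(\mathbf D)-\mathbb E_tR(\sigma^t\mid\mathbf D),\qquad a_t=\sum_i\big(\mathbb E_t\pi_i^{\mathbf D}(\sigma^t)+e^{-\lambda}\big)\rho_{N_i^t}.$$
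Consider the event that the current marginals satisfy Lemma 1.4(1). It is determined by the history and fails with probability at most $1/T$. On this event, monotonicity and the oracle guarantee give
$$e_t\le\mathbb E_t\big[R(\sigma^t\mid\mathbf E^t)-R(\sigma^t\mid\mathbf D)\big].$$
Also $\mathbb E_t\operatorname{gap}(\sigma^t)\le e_t+1-\alpha$. Apply Lemma 3.2 with $s\ge2$, use Jensen's inequality, and move $e_t/s$ to the left. This yields
$$e_t\le\frac{2(1-\alpha)}s+C\sqrt{\lambda a_t}+CsV\sqrt n\,\lambda^{3/2}a_t.$$

Each probe of item $i$ raises its count by one. Hence
$$\sum_t\mathbb Ea_t\le n\sum_{m<T}\rho_m+nTe^{-\lambda}\le Cn\lambda^2.$$
Summing over rounds with Cauchy–Schwarz, and using $e_t\le1$ when the event fails, gives
$$\mathbb E[\alpha\text{-}R(T)]\le\frac{2(1-\alpha)T}s+C\lambda^{3/2}\sqrt{nT}+Cs\lambda^{7/2}\Gamma_1+1.$$
Take $s=2+\sqrt{(1-\alpha)T/(\lambda^{7/2}\Gamma_1)}$. ∎

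*Proof of Lemma 3.2.* Let $b_0$ be the smallest power of two that is at least $16s^2n\lambda$, and put $w_i=\min\{1,b_0\rho_i\}$. Lemma 1.5 with $(P,Q)=(D_i,E_i)$ gives $A_i\in\mathcal B(\rho_i,w_i)$. Let $S_i$ be the corresponding envelope.

Let $U$ be uniform on $[0,1]^n$, and run $\sigma$ on the values $F_{D_i}^{-1}(U_i)$. Its reward $r(U)$ has separate variation at most $V$, because quantile maps are nondecreasing. Let $\chi_j$ indicate that item $j$ is probed. Neither $\chi_j$ nor $(1-\chi_j)r$ depends on $U_j$.

For a tuple $\mathbf B=(B_i)$ of piecewise linear functions vanishing at $0$ and $1$, define
$$Z_{\mathbf B}=\prod_i(1+B_i'(U_i)),\qquad g(\mathbf B)=\mathbb E[rZ_{\mathbf B}],\qquad\dot g(\mathbf B)=\mathbb E\Big[r\sum_iB_i'(U_i)\Big].$$
When all slopes are at least $-1$, we have $g(\mathbf B)=R(\sigma\mid\mathbf D^{\mathbf B})$. The functional $\dot g$ is its linear part. Write $\tilde\pi_j=\pi_j^{\mathbf D}(\sigma)+e^{-\lambda}$ and $M=V\sqrt n\,\lambda^{3/2}a$.

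*Step 1: likelihood ratios.* Suppose that $|B_i'|\le\epsilon$ for all $i$, and that $\lambda n\epsilon^2\le1$. The partial products $Z_i$ of $Z_{\mathbf B}$ form a martingale with $|Z_i-Z_{i-1}|\le\epsilon|Z_{i-1}|$. Applying (1) repeatedly with $p=\lambda$ gives
$$\|Z_i\|_\lambda^2\le(1+\lambda\epsilon^2)^i\le e,\qquad\|Z_{\mathbf B}-1\|_\lambda^2\le e\lambda n\epsilon^2.$$
Since $(\mathbb E\chi_j)^{1-1/\lambda}\le e\tilde\pi_j$, Hölder's inequality yields
$$\mathbb E[\chi_jZ_{\mathbf B}]\le C\tilde\pi_j,\qquad\mathbb E\big[\chi_j|Z_{\mathbf B}-1|\big]\le C\tilde\pi_j\,\epsilon\sqrt{n\lambda}.\tag{9}$$

*Step 2: linearization.* Let $1\le\tau\le2s$ and $B_i\in\tau\mathcal B(\rho_i,w_i)$. We claim that
$$|g(\mathbf B)-g(0)-\dot g(\mathbf B)|\le C\tau^2M.\tag{10}$$

For $b=b_0,2b_0,4b_0,\dots$, let $\mathbf B^b$ have components $B_i^{(b\rho_i)}$, and put $\mathbf H^b=\mathbf B^b-\mathbf B^{2b}$. Then $\mathbf B^{b_0}=\mathbf B$, and $\mathbf B^b=0$ for $b\ge e^\lambda$. So only $O(\lambda)$ scales contribute. Define
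$$G_b(u)=\sum_j\int_0^1r(y,u_{-j})\,(H_j^b)'(y)\,dy.$$
The $j$th term vanishes unless item $j$ is probed. Integration by parts and (3) give
$$|G_b|\le2\tau V\sqrt b\sum_j\chi_j\rho_j.$$

The $j$th term also does not depend on $u_j$. Differentiating $g$ along the segment from $\mathbf B^{2b}$ to $\mathbf B^b$ therefore gives
$$g(\mathbf B^b)-g(\mathbf B^{2b})-\dot g(\mathbf H^b)=\int_0^1\mathbb E\big[G_b\,(Z_{\mathbf B^{2b}+\theta\mathbf H^b}-1)\big]\,d\theta.$$
By (3), all slopes on this segment are at most $\epsilon=2\tau/\sqrt b$ in absolute value, and $\lambda n\epsilon^2\le1$. By (9), the right side has absolute value at most
$$C\cdot\tau V\sqrt b\cdot\frac{\tau\sqrt{n\lambda}}{\sqrt b}\sum_j\tilde\pi_j\rho_j=C\tau^2V\sqrt{n\lambda}\,a.$$
Summing over the scales proves (10).

*Step 3: monotonicity.* The tuple $s(\mathbf A+\mathbf S)$ is nonnegative by (4), and its slopes are at most $4s/\sqrt{b_0}\le1$ in absolute value. It therefore defines a product distribution dominated by $\mathbf D$, so $g(s(\mathbf A+\mathbf S))\le\mathrm{OPT}(\mathbf D)$. By (10) with $\tau=2s$,
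$$\dot g(\mathbf A)\le\operatorname{gap}(\sigma)/s+CsM-\dot g(\mathbf S).$$

Next, $\dot g(\mathbf S)=\mathbb E[r\sum_j\chi_jS_j'(U_j)]$. Taken in the order of probing, the terms of this sum are martingale differences. Its second moment is thus $\sum_j\pi_j^{\mathbf D}(\sigma)\int(S_j')^2\le C\lambda a$, which gives $|\dot g(\mathbf S)|\le C\sqrt{\lambda a}$. Using (10) with $\tau=1$, we obtain
$$g(\mathbf A)-g(0)\le\operatorname{gap}(\sigma)/s+C\sqrt{\lambda a}+CsM.$$

*Step 4: fine scales.* By (9), the probing probabilities under $\mathbf D^{\mathbf A}$ are at most $C\tilde\pi_j$. Lemmas 1.4(3) and 1.5 then give
$$|R(\sigma\mid\mathbf E)-g(\mathbf A)|\le CV\sum_j\tilde\pi_j\sqrt{\rho_jw_j}\le CV\sqrt{b_0}\,a\le CsM.$$
Adding the last two displays proves the lemma. ∎

## 4 Matching Reductions of Larger Depth

### 4.1 Semi-Bandit Feedback

**Theorem 4.1.** *For $1\le q\le n$ and $\alpha\in(0,1]$, there is a semi-bandit reduction of depth $q$, making one call per round, such that every admissible instance has $\mathbb E[\alpha\text{-}R(T)]\le C\lambda^2\sqrt{\Gamma_qT}$.*

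The reduction reweights each optimistic marginal, moving mass away from values on which the returned policies relied. It also subtracts the envelope, so that the input remains optimistic.

We may assume $\lambda^2\Gamma_q\le T$, since the regret never exceeds $T$. Set
$$\mu=\lambda\sqrt{\Gamma_q/T}\le1,\qquad K=\lceil T/q\rceil,\qquad\eta=\mu/(18K).$$
Let $b$ be the smallest power of two that is at least $64nT/(q\Gamma_q)$, so $b\ge64$. Divide the horizon into at most $q$ phases of length at most $K$.

Item $i$ is in *epoch* $m$ if $m$ is the largest element of $\{0,1,2,4,\dots\}$ not exceeding $N_i^t$. Let $\mathcal B_m=\mathcal B(\rho_m,\min\{1,b\rho_m\})$, with envelope $S_m$ and Euclidean norm $\|A'\|_2$. All slopes in $\mathcal B_m$ are at most $2/\sqrt b\le1/4$ in absolute value.

**Algorithm 1.** Initialize $A_{i,m}=0\in\mathcal B_m$ for every item $i$ and epoch $m$. In round $t$, with $m$ denoting the current epoch of item $i$:

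1. Set $Q_i=E_{i,m}^{A_{i,m}-S_m}$ for every $i$, and execute $\sigma^t=\mathcal O(\prod_iQ_i)$.
2. For each probed item $i$, let $g_{t,i}(y)$ be the expected reward of $\sigma^t$ when the values probed before $i$ are as observed, $x_i=y$, and the remaining values are drawn from $\mathbf Q$. Put
$$\bar g_{t,i}=\int g_{t,i}\,dQ_i,\qquad\phi_{t,i}=g_{t,i}-\bar g_{t,i},\qquad\tilde\phi_{t,i}=\phi_{t,i}\circ F_{E_{i,m}}^{-1}.$$
Record for the pair $(i,m)$ the linear loss $L_{t,i}(A)=(1+2\mu\bar g_{t,i})\int_0^1\tilde\phi_{t,i}A'$.
3. If a phase ends, update every $A_{i,m}$ by one projected gradient step of size $\eta$ on the sum of its losses from that phase.

Labeling each call by its phase shows that the depth is $q$.

*Proof of Theorem 4.1.* Let $\mathcal G$ be the event in Lemma 1.4(1). Since $A_{i,m}\le S_m$, on $\mathcal G$ we have $D_i\preceq E_{i,m}\preceq Q_i$. Let $v_t=R(\sigma^t\mid\mathbf Q)$, and let $r_t$ be the realized reward. Monotonicity and the oracle guarantee give
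$$\mathbb E[\alpha\text{-}R(T)]\le1+\sum_t\mathbb E[v_t-r_t].$$

During round $t$, the continuation value under $\mathbf Q$ moves from $v_t$ to $r_t$. At the probe of item $i$, it moves from $\bar g_{t,i}$ by the amount $\phi_{t,i}(X_i^t)$. Telescope the function $v+\mu v^2$ along this path, and use that $X_i^t$ has conditional law $D_i$ when it is probed. We obtain
$$\mathbb E[\alpha\text{-}R(T)]\le1+\mu T+\mathbb E\sum_{t,i}\Big[-(1+2\mu\bar g_{t,i})\int\phi_{t,i}\,dD_i-\mu\int\phi_{t,i}^2\,dD_i\Big],\tag{11}$$
where the sum runs over all probes. Each bracket is at most $3$, so the complement of $\mathcal G$ contributes at most $3n$. We bound the sum pathwise on $\mathcal G$.

Lemma 1.5 with $(P,Q)=(E_{i,m},D_i)$ gives $A_{i,m}^*\in\mathcal B_m$. Fix a probe and drop the indices. Then $d_{\rm KS}(D,E^{A^*})\le4\sqrt b\,\rho_m$. Up to an additive constant, $\phi$ is an average of sections of the reward. So $\phi$ and $\phi^2$ have variation at most $V$ and $2V$. Using $\int\phi\,dQ=0$, Lemma 1.4(2), and $1+(A^*)'\ge1/2$, we get
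$$-\int\phi\,dD\le\int\tilde\phi\,(A-A^*-S)'+4V\sqrt b\,\rho_m,\qquad\int\phi^2\,dD\ge\tfrac12\|\tilde\phi\|_2^2-8V\sqrt b\,\rho_m.$$
By (4) and Young's inequality, $3|\int\tilde\phi S'|\le\frac\mu4\|\tilde\phi\|_2^2+C\lambda\rho_m/\mu$. The bracket in (11) is therefore at most
$$L_{t,i}(A-A^*)-\tfrac\mu4\|\tilde\phi_{t,i}\|_2^2+C\rho_m\big(V\sqrt b+\lambda/\mu\big).$$

Fix a pair $(i,m)$. It records at most $K$ losses per phase, each of norm at most $3\|\tilde\phi_{t,i}\|_2$. By (2) and Cauchy–Schwarz,
$$\sum_tL_{t,i}(A-A^*)\le\frac2{b\eta}+\frac{9\eta K}2\sum_t\|\tilde\phi_{t,i}\|_2^2\le\frac{72T}{qb\mu}+\frac\mu4\sum_t\|\tilde\phi_{t,i}\|_2^2.$$
The squared norms cancel. There are $O(n\lambda)$ pairs, and epoch $m$ contains at most $\max\{1,m\}$ probes of its item. Hence the values $\rho_m$ sum to $O(n\lambda^2)$ over all probes, and
$$\mathbb E[\alpha\text{-}R(T)]\le C\Big(\mu T+\frac{n\lambda T}{qb\mu}+n\lambda^2V\sqrt b+\frac{n\lambda^3}\mu\Big).$$
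By the choice of $\mu$ and $b$, and because $n\le\Gamma_q$, each term is $O(\lambda^2\sqrt{\Gamma_qT})$. ∎

Theorems 2.1(a) and 4.1 give Theorem 1.1. Theorems 2.1(b) and 3.1 give Theorem 1.2.

### 4.2 Full Feedback

Under full feedback, the gains from localization and from depth can be combined. The next result, proved in Appendix A, gives Theorem 1.3 together with Theorem 2.1(b).

**Theorem 4.2.** *For $1\le q\le n$ and $\alpha\in(0,1]$, there is a full-feedback reduction of depth $q$, making $O(q\log T)$ calls, such that every admissible instance has $\mathbb E[\alpha\text{-}R(T)]\le C\lambda^3\mathcal R_q$.*

## 5 Concluding Remarks

For fixed $V$ and fixed $\alpha<1$, a compatible oracle gives regret $\widetilde O(\sqrt{nT})$ at depth one, while an arbitrary oracle needs depth $\widetilde\Theta(n)$ for the same guarantee. The exponent $3/4$ is what remains when a reduction ignores the content of the oracle's answers. For exact oracles, it reflects only an additive cost of $n^{3/2}$.

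Three questions remain. First, is $\mathcal R_q$ attainable under semi-bandit feedback when $\alpha$ tends to $1$ and $q$ grows? Our semi-bandit bounds are tight when $\alpha<1$ is fixed or $q=1$. Second, our lower bounds concern black-box reductions and use specially constructed oracles. Does any natural approximation algorithm exhibit the same behavior? Third, the reductions of Section 4 use exact expectations of the returned policies, and we have not analyzed the cost of computing them.

## Appendix A. Proof of Theorem 4.2

Fix $1\le m\le T$, and put $\rho=\rho_m$ and $\gamma=128\lambda\rho\Gamma_q$. We give a procedure that uses $5m$ outcome vectors and $q$ calls, and outputs a returned policy $\hat\sigma$ with
$$\alpha\,\mathrm{OPT}(\mathbf D)-\mathbb E\,R(\hat\sigma\mid\mathbf D)\le C\Big(\lambda\sqrt{n/m}+\sqrt{(1-\alpha)\gamma}+\gamma\Big)+\frac1T.\tag{A.1}$$

Run it for $m=1,2,4,\dots$, and execute its output in rounds $5m<t\le10m$. In the first five rounds, execute the answer to an arbitrary call. Different runs do not use each other's answers, so the depth is $q$. Summing (A.1), with $\gamma\le C\lambda^2\Gamma_q/m$, and using the trivial bound $T$ proves the theorem.

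**Setup.** We may assume $\gamma\le1/4$, since otherwise any returned policy satisfies (A.1). Put
$$s=\max\{2,\sqrt{(1-\alpha)/\gamma}\},\qquad m'=\lceil m/n\rceil.$$
Since $\Gamma_q\ge n$ and $\rho\ge1/m$, we have $m\ge n$ and $s^2\le1/\gamma\le m'/128$. Let $w=2^{-J}$ be the smallest power of two that is at least $64s^2\rho$. Then $1\le J\le C\lambda$.

Use the first $m$ vectors to form $\mathbf E=\prod_iE_{i,m}$. Condition on them, and assume that they satisfy Lemma 1.4(1). This costs $1/T$. Let $\mathbf A^*\in\mathcal K:=\mathcal B(\rho,w)^n$ be given by Lemma 1.5 with $(P,Q)=(E_{i,m},D_i)$.

Let $\Pi_j$ be the orthogonal projection of $L^2[0,1]$ onto the Haar functions of level $j$, indexed so that $\Pi_jA'=(A^{(2^{-j})}-A^{(2^{1-j})})'$. Equip the span of $\mathcal K$ with the Euclidean norm
$$\|\mathbf A\|^2=\sum_{i=1}^n\sum_{j=1}^J2^{-j}\|\Pi_jA_i'\|_2^2.$$
By (3), $\|\mathbf A^*\|^2\le4nJ\rho$.

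The procedure takes $q$ projected stochastic gradient steps on $\mathcal K$, starting from $0$. At the iterate $\mathbf A$ it calls $\sigma=\mathcal O(\mathbf E^{\mathbf A})$ and forms the loss described next. It outputs one of the $q$ answers uniformly at random.

**The loss.** Let $r$ be the reward of $\sigma$ in the quantile coordinates of $\mathbf E$. For a function $F$ and a tuple $p$ of possibly signed densities, write $F(p)=\int F\prod_ip_i$. For a tuple $\xi$ of mean-zero functions, put
$$(\partial_\xi F)(u)=\sum_i\int F(y,u_{-i})\,\xi_i(y)\,dy.$$
These operators commute, and $\frac d{d\theta}F(p+\theta\xi)=(\partial_\xi F)(p+\theta\xi)$.

Let $p_i=1+A_i'$, $p_i^*=1+(A_i^*)'$, $\zeta=p-p^*$ and $p^\theta=p^*+\theta\zeta$. For $\theta\in[0,s]$, (3) gives $p_i^\theta\in[\frac12,\frac32]$. Put $\psi(\theta)=r(p^\theta)$ and $\kappa(\theta)=\min\{\theta,1\}-\theta/s$. The kernel $\kappa$ is nonnegative on $[0,s]$, with integral at most $s/2$. Integration by parts gives
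$$\psi(1)-\psi(0)=\frac{\psi(s)-\psi(0)}s-\int_0^s\kappa\,\psi''=\frac{\psi(s)-\psi(0)}s+L(\zeta).\tag{A.2}$$
Here, with $M_j=\Pi_j+2\sum_{j<l\le J}\Pi_l$, the linear functional $L$ is
$$L(\xi)=-\int_0^s\kappa(\theta)\sum_{j=1}^J\big(\partial_{\Pi_j\xi}\,\partial_{M_j\zeta}\,r\big)(p^\theta)\,d\theta.$$

To estimate $L$, take two fresh batches of $m'$ vectors. Apply the map $X\mapsto X^\circ$ of Lemma 1.5 with independent randomization, and form the empirical histogram densities $\hat p$ and $\check p$. Their $2n$ components are independent, and $\hat p_i,\check p_i$ have mean $p_i^*$. For every $\phi$, Jensen's inequality on each cell gives
$$\operatorname{Var}\Big(\int\phi\,\hat p_i\Big)\le\frac1{m'}\int\phi^2p_i^*,\tag{A.3}$$
and likewise for $\check p_i$.

Define $\hat L$ by replacing $\zeta$ with $p-\hat p$, and $p^\theta$ with $\check p^\theta=\check p+\theta(p-\check p)$. By multilinearity, $\mathbb E\hat L=L$. The procedure uses the loss $\mathbf B\mapsto\hat L(\mathbf B')$. In total it consumes $m+2qm'\le5m$ vectors.

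**The size of the loss.** Put $G_j=\partial_{M_j(p-\hat p)}r$, and fix $u$. Integration by parts and (3) give $|\mathbb EG_j(u)|\le CnV\sqrt{\rho2^{-j}}$.

The oscillations of a section $r_i=r(\cdot,u_{-i})$ over the cells of mesh $2^{1-j}$ sum to at most $V$. Hence $\|M_jr_i\|_2^2\le8V^22^{-j}$. Since $M_j$ is self-adjoint, (A.3) gives $\operatorname{Var}G_j(u)\le12nV^22^{-j}/m'$. As $1/m'\le n\rho$, we conclude that
$$\mathbb E\,G_j(u)^2\le Cn^2V^2\rho\,2^{-j}\qquad\text{for every }u.\tag{A.4}$$

Now condition on $\hat p$ and fix $\theta$. Take the orthogonal Efron–Stein decomposition $G_j=\sum_{N\subseteq[n]}G_{j,N}$ in $L^2(p^\theta)$. The errors $\varepsilon_i=\check p_i^\theta-p_i^\theta$ are independent and centered. By (A.3),
$$\mathbb E\Big(\int\phi\,\varepsilon_i\Big)^2\le\frac{3s^2}{m'}\int\phi^2p_i^\theta\le\frac12\int\phi^2p_i^\theta.$$

Centered under $p_i^\theta$, the function $G_j(\cdot,\check p^\theta_{-i})$ equals $\sum_{N\ni i}G_{j,N}(\cdot,\varepsilon_{N\setminus\{i\}})$. These terms are uncorrelated. Applying the last display one coordinate at a time gives
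$$\mathbb E\sum_i\operatorname{Var}_{p_i^\theta}G_j(\cdot,\check p_{-i}^\theta)\le\sum_N|N|\,2^{1-|N|}\,\|G_{j,N}\|_{L^2(p^\theta)}^2\le\|G_j\|_{L^2(p^\theta)}^2.$$

Because $p_i^\theta\ge1/2$, twice this sum of variances bounds the squared norm of $\xi\mapsto(\partial_\xi G_j)(\check p^\theta)$ on mean-zero tuples in $L^2[0,1]^n$. The dual norm gives level $j$ the weight $2^j$. Cauchy–Schwarz in $\theta$ and (A.4) therefore yield
$$\mathbb E\|\hat L\|_*^2\le Cs^2Jn^2V^2\rho.$$

Apply (2) with step $\eta=1/(sV\sqrt{nq})$. Averaged over the $q$ steps,
$$\mathbb E\,L(\zeta)\le CsJ\rho\,\Gamma_q\le Cs\gamma.\tag{A.5}$$

**Completing the bound.** Let $S$ be the envelope, and put $\omega=(n\int(S')^2)^{1/2}\le C\lambda\sqrt{n/m}$. For $|\tau|\le2s$, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ in each coordinate show that $\mathbf E^{\tau S}$ is within total variation distance $|\tau|\omega$ of $\mathbf E$. Their optimal values differ by at most this amount.

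We have $A_i\le S$ and $(1-s)A_i^*+sA_i\ge-2sS$. Monotonicity and the oracle guarantee thus give
$$\mathbb E\,\psi(1)\ge\alpha\,\mathrm{OPT}(\mathbf E)-\omega,\qquad\psi(s)\le\mathrm{OPT}(\mathbf E)+2s\omega.$$

Let $\bar e=\alpha\,\mathrm{OPT}(\mathbf E)-\mathbb E\,\psi(0)$, averaged over the steps. By (A.2) and (A.5),
$$\bar e\le3\omega+\frac{\bar e+1-\alpha}s+Cs\gamma.$$
Since $s\ge2$, the choice of $s$ gives $\bar e\le C(\omega+\sqrt{(1-\alpha)\gamma}+\gamma)$.

Finally, $\mathrm{OPT}(\mathbf D)\le\mathrm{OPT}(\mathbf E)$, and Lemmas 1.4(3) and 1.5 give
$$|\psi(0)-R(\sigma\mid\mathbf D)|\le4nV\sqrt{\rho w}\le Cs\gamma.$$
This proves (A.1). ∎
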